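\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\aeff}{\hat a_{\rm eff}}
\newcommand{\alo}{\underline\alpha}
\newcommand{\ahi}{\overline\alpha}
\newcommand{\sign}{\mathtt{sign}}
\newcommand{\msign}{\mathtt{msign}}
\newcommand{\Diag}{\mathtt{Diag}}
\newcommand{\GD}{{\rm GD}}
\newcommand{\Muon}{{\rm Muon}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the River Dynamics of Muon and\\ Gradient Descent: A Moving-Target Perspective}
\author{Claude}
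\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed step size, the Muon optimizer approaches a solution quickly but has difficulty settling on it. Shen et al.\ made this precise for mixed-spectrum matrix sensing. Along the river of that landscape, Muon reaches error $O(\eta)$ in $O(1/\eta)$ steps and then overshoots, while gradient descent (GD) takes $O(\eta^{-1}\log(1/\eta))$ steps and then keeps refining. Their proof treats each algorithm separately in each phase. We derive the whole theorem, with the same constants and a wider range of GD step sizes, from one short lemma. Both algorithms step toward a moving target, and in both phases this target is closer to the solution than the iterate by a fixed factor. A GD step averages the iterate with the target, so the triangle inequality gives its rate, and a Muon step has a known direction and length. We also show that Muon's river energy must rise unless it lands exactly on the solution's river coordinate, and we give a short rescaling proof of the companion overshoot theorem for general objectives.
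\end{abstract}

\section{Introduction}
\label{sec:intro}

Muon~\citep{jordan} updates a weight matrix along the polar factor of its gradient or momentum, and it has been scaled to the training of large language models~\citep{liu}. The length of its step is set by the learning rate, whereas a GD step shrinks with the gradient. One therefore expects Muon to have the advantage far from a solution and GD to have it nearby.

\citet{shen} prove such a statement for a matrix sensing model with a river--valley landscape. Their main result \citep[Theorem~4.2]{shen} follows the river coordinate through two phases. In the early phase the iterates lie in a tube of width $O(\eta)$ around the river. In the late phase they lie in a relative tube, whose width is proportional to the remaining error. Their proof, the only one we know, consists of three propositions \citep[Propositions~A.19, A.25 and~A.27]{shen} that cover the four combinations of algorithm and phase. For GD it determines the sign of the river force, bounds the force from both sides, uses the upper bound to rule out crossing the solution, and uses the lower bound to obtain a rate. This is done once per phase, under two different step-size conditions.

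Two observations remove most of this work. First, until the early phase ends, the $O(\eta)$ tube is contained in the relative tube with parameter $1/2$. The early phase thus needs no analysis of its own. Second, the river force is a positive multiple of $\theta_k-z_k$, where $\theta_k$ is the river error and $z_k$ is a moving target determined by the hill force. A GD step is then an average,
\[
\theta_{k+1}=(1-h_k)\,\theta_k+h_k\,z_k,\qquad 0<h_k\le1,
\]
and the relative tube gives $|z_k|\le\rho|\theta_k|$. Contraction follows from the triangle inequality. The sign of the force, its two-sided bound and the exclusion of crossings all drop out of the GD argument.

The theorem is stated in Section~\ref{sec:msms}, and its complete proof is Appendix~\ref{app:main}. The remaining material is not needed for that proof. Proposition~\ref{prop:recur} shows that Muon actually reaches the region where its energy increases, a point left open in~\citep{shen}. Section~\ref{sec:general} shortens the proof of their late-stage theorem for general objectives with momentum.

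\section{Related Work}
\label{sec:related}

\paragraph{Scalar descriptions of Muon.}
\citet{ma} analyze Muon for matrix factorization through scalar sign recursions and obtain convergence with geometrically decaying step sizes. \citet{gonon} show that with a fixed step on an isotropic quadratic, these recursions stay on a lattice and generically end in a two-cycle. The same oscillation appears in the study of sign descent by \citet{kunstner}. Our treatment of Muon is of this kind, except that the step length depends on the position.

\paragraph{River--valley geometry and inexact gradients.}
The river--valley picture of language-model training is due to \citet{wen}, and \citet{lu} extend it to momentum. \citet{braun} reduce spectral gradient descent to signal, spike and bulk coordinates. The model and theorems considered here are those of \citet{shen}. From their proof we keep, and rederive, the Schur-complement formula for the river force, its Cauchy--Schwarz estimate, and the use of this estimate to fix the direction of Muon's step. Our GD argument is the classical one for gradient methods with relative error, which treats a step as an exact contraction plus a perturbation; see \citet[Chapter~4]{polyak} and, for recent results, \citet{vasin}. What we add is the observation that both phases are instances of this one situation.

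\section{Preliminaries}
\label{sec:prelim}

\paragraph{The two optimizers.}
For an objective $\cF$ on square matrices, a momentum coefficient $\xi$ and a step size $\eta>0$, both methods form $M_{t+1}=\xi M_t+\nabla\cF(X_t)$ and then set
\begin{equation}
X^{\GD}_{t+1}=X^{\GD}_t-\eta M_{t+1},\qquad
X^{\Muon}_{t+1}=X^{\Muon}_t-\eta\,\msign(M_{t+1}).
\label{eq:updates}
\end{equation}
Here $\msign(M)$ is an orthogonal polar factor of $M$. For invertible $M$ it equals $M(M^\top M)^{-1/2}$, so it is continuous there and unchanged by positive scaling. Section~\ref{sec:msms} concerns $\xi=0$.

\paragraph{Notation.}
We write $u_+=\max\{u,0\}$ and $\log_+u=\log\max\{u,1\}$. The value of $\sign(0)$ may be chosen anywhere in $[-1,1]$.

\section{Mixed-spectrum Matrix Sensing Model}
\label{sec:msms}

\subsection{Problem Setting}

\paragraph{Model and reduced loss.}
Let $n=3r$, and let $P_\star,P_\diamond,P_\circ$ be orthogonal projectors of rank $r$ with sum $I_n$. The model of~\citep{shen} has loss $\frac12\mathbb E\langle A,XX^\top-P_\star\rangle^2$, where $A=G+\pi_\star P_\star+\pi_\diamond P_\diamond+\pi_\circ P_\circ$. The vector $\pi\sim\mathcal N(0,\Sigma)$ is independent of the GOE matrix $G$, which is normalized by $\mathbb E\langle G,S\rangle^2=\frac2n\|S\|_F^2$ for symmetric $S$. At $XX^\top=\alpha P_\star+\beta P_\diamond+\gamma P_\circ$, define the river variable $\theta=\alpha-1$ and the hill variable $\omega=[\beta,\gamma]^\top$. The loss is then
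\[
\frac12\begin{bmatrix}\theta\\ \omega\end{bmatrix}^{\!\top}\hat K\begin{bmatrix}\theta\\ \omega\end{bmatrix},
\qquad
\hat K=\frac{2r}{n}I_3+r^2\Sigma=:\begin{bmatrix}\hat a&\hat c^\top\\ \hat c&\hat D\end{bmatrix},\qquad \hat D\succ0 .
\]

\paragraph{Forces, energies and iterations.}
Put $\bar q=\hat c^\top\hat D^{-1}\hat c$ and $\aeff=\hat a-\bar q$. The river and hill forces, followed by the river and hill energies, are
\[
\phi_k=\hat a\theta_k+\hat c^\top\omega_k,\qquad
\psi_k=\hat c\,\theta_k+\hat D\omega_k,\qquad
E_k=\aeff\theta_k^2,\qquad
H_k=\psi_k^\top\hat D^{-1}\psi_k .
\]
The river is the line $\psi=0$. As in~\citep{shen}, the theorem is about the following recursions, which are Euler steps for the reduced flows. With $\alpha_k=1+\theta_k$,
\begin{align*}
\text{GD:}\quad&\theta_{k+1}=\theta_k-4\eta\,\alpha_k\phi_k,
&&\omega_{k+1}=\omega_k-4\eta\,\Diag(\omega_k)\psi_k,\\
\text{Muon:}\quad&\theta_{k+1}=\theta_k-2\eta\sqrt{\alpha_k}\,\sign(\phi_k),
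&&\omega_{k+1}=\omega_k-2\eta\,\Diag(\omega_k)^{1/2}\sign(\psi_k).
\end{align*}
Our proof uses only the updates of $\theta_k$.

\subsection{Dynamics Analysis from a Moving-target View}

As in~\citep{shen}, the hypotheses and conclusions refer to a time interval under consideration. It may be finite, in which case a bound on a number of steps presumes that the interval contains those steps.

\begin{theorem}[Dynamics along the river; {\citep[Theorem~4.2]{shen}}]
\label{thm:main}
Let $\aeff>0$ and $0<\alo\le\alpha_k\le\ahi$. For GD, let $\eta\le1/(4\ahi\aeff)$. For $\square\in\{\GD,\Muon\}$, fix $R_\square,\Gamma_\square>0$ independent of $\eta$, and suppose that
\begin{equation}
H_k\le R_\square^2\eta^2\qquad\text{for }k\ge N_\square .
\label{eq:tube}
\end{equation}
Set $T_\square=\inf\{k\ge N_\square:|\theta_k|\le C_\square\eta\}$, where
\[
C_\GD=R_\GD\max\Big\{\frac{2\sqrt{\bar q}}{\aeff},\sqrt{\frac{\Gamma_\GD}{\aeff}}\Big\},\qquad
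C_\Muon=\max\Big\{\frac{2\sqrt{\bar q}\,R_\Muon}{\aeff},\;2\sqrt{\ahi},\;R_\Muon\sqrt{\frac{\Gamma_\Muon}{\aeff}}\Big\}.
\]

\textbf{(i) Geometric progress of GD.}
If $k\ge N_\GD$ and $|\theta_k|\ge C_\GD\eta$, then $E_k\ge\Gamma_\GD H_k$ and $|\theta_{k+1}|\le(1-2\alo\aeff\eta)|\theta_k|$. Moreover,
\begin{equation}
T_\GD-N_\GD\le\Big\lceil\frac1{2\alo\aeff\eta}\log_+\frac{|\theta_{N_\GD}|}{C_\GD\eta}\Big\rceil=O\Big(\frac1\eta\log\frac1\eta\Big).
\label{eq:Tgd}
\end{equation}

\textbf{(ii) Linear progress of Muon.}
If $k\ge N_\Muon$ and $|\theta_k|\ge C_\Muon\eta$, then $E_k\ge\Gamma_\Muon H_k$ and $|\theta_{k+1}|\le|\theta_k|-2\sqrt{\alo}\,\eta$. Moreover,
\begin{equation}
T_\Muon-N_\Muon\le\Big\lceil\frac{(|\theta_{N_\Muon}|-C_\Muon\eta)_+}{2\sqrt{\alo}\,\eta}\Big\rceil=O\Big(\frac1\eta\Big).
\label{eq:Tmuon}
\end{equation}

\textbf{(iii) Late-stage refinement and overshoot.}
Suppose that from some time $k_0$ on, for example $k_0=T_\square$, the iterates lie in a relative river tube with parameter $\rho\in(0,1)$:
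\begin{equation}
\sqrt{\bar q H_k}\le\rho\,\aeff|\theta_k| .
\label{eq:rel}
\end{equation}
Then, for every $\varepsilon>0$, GD satisfies
\[
|\theta_{k_0+t}|\le\varepsilon\qquad\text{whenever}\qquad t\ge\frac{\log_+(|\theta_{k_0}|/\varepsilon)}{4(1-\rho)\alo\aeff\eta}.
\]
For Muon, at every $k\ge k_0$ with $\theta_k\ne0$, we have $E_{k+1}>E_k$ if and only if $|\theta_k|<\eta\sqrt{\alpha_k}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The thresholds and rates are those of~\citep{shen}, where $\Gamma_\square\gg1$ and the inequality $E_k\ge\Gamma_\square H_k$ is written $E_k\gg H_k$. We write $\log_+$ to include the trivial case $T_\GD=N_\GD$. The original proof needs $\eta\le1/(6\ahi\aeff)$ in (i) and $\eta\le1/(4(1+\rho)\ahi\aeff)$ in (iii), and our single condition is weaker than both.

The last clause needs a comment. The theorem in~\citep{shen} asserts $E_{k+1}>E_k$ without saying at which steps. Its proof \citep[Proposition~A.27]{shen} assumes $0<|\theta_k|<\eta\sqrt{\alpha_k}$ and does not show that the orbit enters this set. Part (iii) shows that the condition is exact. The next result, proved in Appendix~\ref{app:sharp}, shows that the increase does occur.

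\begin{proposition}[Muon's energy rises unless it lands exactly]
\label{prop:recur}
Consider Muon in the setting of Theorem~\ref{thm:main}(iii). Let $k\ge k_0$ with $\theta_k\ne0$, and put $m=\lceil|\theta_k|/(2\sqrt{\alo}\,\eta)\rceil$. Then either $\theta_{k+2m+1}=0$, or $E_{j+1}>E_j$ for some $j\in\{k,\dots,k+2m\}$.
\end{proposition}

When $|\theta_k|\le C_\Muon\eta$, the delay $2m+1$ is bounded independently of $\eta$. On an infinite time interval, it follows that the river energy increases infinitely often unless $\theta_k$ is eventually zero.

\section{Rescaling as a Tool in Generalized Settings}
\label{sec:general}

\citet{shen} also compare the updates \eqref{eq:updates}, with momentum, on a general objective near a critical point with singular value decomposition $X^\star=U_\star\Sigma_\star V_\star^\top$. The river is now the set of matrices $X^\star+\cB(x)$, where $\cB(x)=U_\star\Diag(x)V_\star^\top$. Their early-stage comparison is a direct application of the descent lemma, and we do not revisit it. Their late-stage comparison reads as follows.

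\begin{theorem}[Late-stage overshoot, informal; {\citep[Theorem~5.2]{shen}}]
Start at distance of order $a\ll1$ from a nondegenerate local minimizer. Suppose that the iterate, the gradient and the momentum are nearly aligned with the river and satisfy suitable positivity conditions. For an explicit step size of order $a$, Muon lowers the loss in its first step and exceeds the initial loss after its second. Momentum GD lowers the loss in both steps, for every step size below a threshold independent of $a$.
\end{theorem}

The original proof carries error terms through both steps of both methods and uses a perturbation bound for the polar factor. We instead magnify the picture by $1/a$. Muon's step size becomes a constant, GD's is unchanged, and the objective tends to a quadratic. The claims are strict inequalities in the limit, so continuity suffices. The formal statement and its proof are in Appendix~\ref{app:general}.

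\section{Conclusion}

The early and late river dynamics follow from one estimate, which places the moving target closer to the solution than the iterate. GD moves a fraction of the way to this target and so contracts at every scale. Muon moves a distance of order $\eta$ in its direction, which helps until the error is less than half a step. Like the original theorem, our results assume that the iterates remain in the stated tubes. They do not determine which initializations have this property.

\appendix

\section{Additional Details for Section~\ref{sec:msms}}

\subsection{Proof of the Main Theorem}
\label{app:main}

\begin{lemma}[One step in a relative tube]
\label{lem:step}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:rel} holds at step $k$ for some $\rho\in(0,1)$. Then
\begin{align}
\text{for GD:}\qquad&|\theta_{k+1}|\le\bigl(1-4(1-\rho)\alo\aeff\eta\bigr)|\theta_k|,\label{eq:gd}\\
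\text{for Muon, if }\theta_k\ne0\text{:}\qquad&\theta_{k+1}=\bigl(|\theta_k|-2\eta\sqrt{\alpha_k}\bigr)\,\sign(\theta_k).\label{eq:muon}
\end{align}
\end{lemma}

\begin{proof}
Define the target $z_k=-\hat c^\top\hat D^{-1}\psi_k/\aeff$. The identity $\hat c^\top\hat D^{-1}\psi_k=\bar q\,\theta_k+\hat c^\top\omega_k$ and the Cauchy--Schwarz inequality give, respectively,
\[
\phi_k=\aeff(\theta_k-z_k),\qquad |z_k|\le\sqrt{\bar qH_k}\,/\aeff\le\rho|\theta_k| .
\]
For GD, put $h_k=4\eta\alpha_k\aeff\in[4\eta\alo\aeff,1]$. Then \eqref{eq:gd} follows from
\[
|\theta_{k+1}|=|(1-h_k)\theta_k+h_kz_k|\le(1-h_k+\rho h_k)|\theta_k| .
\]
For Muon, $|z_k|<|\theta_k|$ gives $\sign(\phi_k)=\sign(\theta_k)$, which is \eqref{eq:muon}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We drop the subscript $\square$.

\emph{Parts (i) and (ii).} If $k\ge N$ and $|\theta_k|\ge C\eta$, then \eqref{eq:tube} gives $\sqrt{H_k}\le(R/C)|\theta_k|$. By the choice of $C$, this implies both $\Gamma H_k\le E_k$ and \eqref{eq:rel} with $\rho=1/2$. Now \eqref{eq:gd} is the one-step bound in (i). For Muon, $|\theta_k|\ge2\sqrt{\ahi}\,\eta$ makes the bracket in \eqref{eq:muon} nonnegative, which gives the one-step bound in (ii). Iterating, for integers $0\le t\le T-N$ we have
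\[
|\theta_{N+t}|\le e^{-2\alo\aeff\eta t}|\theta_N|\quad\text{(GD)},\qquad
|\theta_{N+t}|\le|\theta_N|-2\sqrt{\alo}\,\eta t\quad\text{(Muon)}.
\]
When $t$ is the ceiling in \eqref{eq:Tgd} or \eqref{eq:Tmuon}, the corresponding right side is at most $C\eta$, so $T-N$ cannot exceed that ceiling. The orders in $\eta$ follow from $|\theta_N|\le\max\{1,\ahi\}$.

\emph{Part (iii).} Iterating \eqref{eq:gd} gives $|\theta_{k_0+t}|\le e^{-4(1-\rho)\alo\aeff\eta t}|\theta_{k_0}|$, which is the claim for GD. Squaring \eqref{eq:muon} gives the claim for Muon:
\[
E_{k+1}-E_k=4\aeff\,\eta\sqrt{\alpha_k}\,\bigl(\eta\sqrt{\alpha_k}-|\theta_k|\bigr).\qedhere
\]
\end{proof}

\subsection{Occurrence of the Energy Increase and Sharpness}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:recur}]
Suppose that neither alternative holds. Then $E_j$ is nonincreasing and positive for $k\le j\le k+2m+1$. By \eqref{eq:muon}, a step that preserves the sign of $\theta_j$ lowers $|\theta_j|$ by at least $2\sqrt{\alo}\,\eta$, so no $m+1$ consecutive iterates in this range have the same sign. Hence one of $\theta_k,\dots,\theta_{k+m}$ is negative, and one of the $m$ iterates after it is positive. This gives $j$ with $k\le j<k+2m$ and $\theta_j<0<\theta_{j+1}$. Since $\alpha_j<1<\alpha_{j+1}$,
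\[
\theta_{j+2}=\theta_j+2\eta\bigl(\sqrt{\alpha_j}-\sqrt{\alpha_{j+1}}\bigr)<\theta_j<0 .
\]
Thus $E_{j+2}>E_j$, a contradiction.
\end{proof}

\begin{remark}[The qualifications on the overshoot are necessary]
Take $\hat c=0$, $\omega_0=0$ and $\eta$ small. Then $H_k=0$ for all $k$, so both tube conditions hold. From $\theta_0=-\eta$, part (iii) and its proof give $E_1<E_0$, so Muon's energy need not rise at every late step. If $\theta_0$ is the positive root of $\theta=2\eta\sqrt{1+\theta}$ and $\sign(0)=0$, then $\theta_k=0$ for all $k\ge1$. The first alternative in Proposition~\ref{prop:recur} therefore cannot be dropped.
\end{remark}

\begin{remark}[The hitting-time orders are exact]
For GD and $N\le k<T$, the reverse triangle inequality in the proof of Lemma~\ref{lem:step} gives $|\theta_{k+1}|\ge(1-\frac32h_k)|\theta_k|\ge(1-6\ahi\aeff\eta)|\theta_k|$. If $\eta\le1/(12\ahi\aeff)$, this factor is at least $e^{-12\ahi\aeff\eta}$. A Muon step has length at most $2\sqrt{\ahi}\,\eta$. Therefore
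\[
T_\GD-N_\GD\ge\frac{1}{12\ahi\aeff\eta}\log_+\frac{|\theta_{N_\GD}|}{C_\GD\eta},\qquad
T_\Muon-N_\Muon\ge\frac{(|\theta_{N_\Muon}|-C_\Muon\eta)_+}{2\sqrt{\ahi}\,\eta}.
\]
From a river error of constant size, GD thus takes $\Theta(\log(1/\eta))$ times as many steps as Muon.
\end{remark}

\section{Additional Details for Section~\ref{sec:general}}
\label{app:general}

\subsection{Structural Hypotheses}

Fix a symmetric positive definite $K\in\mathbb R^{n\times n}$, a vector $x_0$ such that $Kx_0$ has positive entries, numbers $\xi,\varepsilon\in(0,1)$, and positive constants $\overline L,C_3,r_0,C_m,\kappa$. We call these the \emph{fixed data}, and we put
\[
y_0=\frac{\one^\top Kx_0}{\one^\top K\one}>0,\qquad s=(1+\varepsilon)y_0 .
\]

\begin{assumption}[An instance with scale $a$ and misalignment $\tau$]
\label{ass:general}
\leavevmode
\begin{enumerate}
\item[(a)] $\cF$ is $C^2$ on the ball $\|X-X^\star\|_F<r_0$, the Hessian $\cH=\nabla^2\cF(X^\star)$ has operator norm at most $\overline L$, and $\|\nabla\cF(X^\star+Y)-\cH[Y]\|_F\le C_3\|Y\|_F^2$ for $\|Y\|_F<r_0$.
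\item[(b)] $\|\cH[\cB(y)]-\cB(Ky)\|_F\le\tau\|y\|_2$ for all $y\in\mathbb R^n$.
\item[(c)] $\|X_0-X^\star-a\cB(x_0)\|_F\le\tau a$ and $\|M_0-a\cB(v)\|_F\le\tau a$, where $\|v\|_2\le C_m$.
\item[(d)] All entries of $p_1=\xi v+Kx_0$ and $p_2=\xi p_1+K(x_0-s\one)$ are at least $\kappa$.
\end{enumerate}
\end{assumption}

These conditions are implied by the hypotheses of \citep[Theorem~B.18]{shen}. In the notation used there, $m_0=av$, $\tau=\max\{\tau_h,\tau_m,\tau_x\}$, and $\kappa$ is the assumed lower bound on the margins $\kappa_1,\kappa_2$.

\subsection{Late-Stage Overshoot by Rescaling}

\begin{theorem}[Late-stage overshoot; {\citep[Theorem~B.18]{shen}}]
There is $\delta>0$, depending only on the fixed data, with the following property. Suppose that Assumption~\ref{ass:general} holds with $0<a\le\delta$ and $0\le\tau\le\delta$. Run \eqref{eq:updates} from $(X_0,M_0)$ with $\eta^\Muon=as$ and with any $\eta^\GD\in(0,\delta]$. Then
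\[
\cF(X_1^\Muon)<\cF(X_0)<\cF(X_2^\Muon),\qquad
\cF(X_2^\GD)<\cF(X_1^\GD)<\cF(X_0).
\]
In particular, for small $a$ both conclusions hold with the common step size $as$.
\end{theorem}

\begin{proof}
We use the standard method of rescaling and compactness. If no such $\delta$ exists, there is a sequence of counterexamples with $a,\tau,\eta^\GD\to0$. Pass to a subsequence along which the bounded quantities $\cH,v,U_\star,V_\star$ converge. In the limits below, $\cH,\cB,p_1,p_2$ denote the limiting objects. They satisfy (d) and, by (b), $\cH[\cB(y)]=\cB(Ky)$.

Let $\cF_a(Y)=a^{-2}\bigl(\cF(X^\star+aY)-\cF(X^\star)\bigr)$. By (a), $\nabla\cF_a(Y)\to\cH[Y]$ uniformly on bounded sets. Since $\cF_a(0)=0$, also $\cF_a(Y)\to\frac12\langle Y,\cH[Y]\rangle$ uniformly on bounded sets. At $Y=\cB(y)$ these limits are $\cB(Ky)$ and $\frac12y^\top Ky$. In the variables $Y_t=(X_t-X^\star)/a$ and $P_t=M_t/a$, the methods read
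\[
P_{t+1}=\xi P_t+\nabla\cF_a(Y_t),\qquad
Y_{t+1}=\begin{cases}Y_t-s\,\msign(P_{t+1})&\text{(Muon)},\\ Y_t-\eta^\GD P_{t+1}&\text{(GD)}.\end{cases}
\]
By (c), both have $Y_0\to\cB(x_0)$ and $P_1\to\cB(p_1)$.

\emph{Muon.} By (d), the matrices $\cB(p_1)$ and $\cB(p_2)$ are invertible with polar factor $\cB(\one)$. Continuity of $\msign$ gives, in turn, $Y_1\to\cB(x_0-s\one)$, $P_2\to\cB(p_2)$ and $Y_2\to\cB(x_0-2s\one)$. Hence
\[
\cF_a(Y_t)-\cF_a(Y_0)\to\tfrac12\,ts\,(ts-2y_0)\,\one^\top K\one,\qquad t=1,2 .
\]
Since $s<2y_0<2s$, this limit is negative for $t=1$ and positive for $t=2$.

\emph{GD.} Since $\eta^\GD\to0$, we obtain, in turn, $Y_1\to\cB(x_0)$, $P_2\to\cB(\xi p_1+Kx_0)$ and $Y_2\to\cB(x_0)$. By the mean value theorem, for some $Z_t$ between $Y_t$ and $Y_{t+1}$,
\[
\frac{\cF_a(Y_t)-\cF_a(Y_{t+1})}{\eta^\GD}=\langle\nabla\cF_a(Z_t),P_{t+1}\rangle\to
\begin{cases}(Kx_0)^\top p_1,&t=0,\\ (Kx_0)^\top(\xi p_1+Kx_0),&t=1.\end{cases}
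\]
Both limits are positive, because $Kx_0$ and $p_1$ have positive entries.

All four inequalities therefore hold far enough along the sequence, a contradiction.
\end{proof}

As in the original statement, the threshold is only asserted to exist. The compactness argument does not give it a numerical value.

\end{document}
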